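# THE PRICE OF EXPONENTIAL TAILS ON THE COORDINATION–STABILITY FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lottery with fixed individual probabilities can correlate its draws so that neighbours in a graph agree more often. The coordination–stability frontier records how much agreement is possible when every bounded linear aggregate of the decisions has small variance. The designs used to approach it, independent blocks and Gaussian rounding, also have exponential tails. We show that such tails can cost almost the whole gain over independent draws. There are bounded-degree graphs on $n$ vertices, with probabilities $\alpha$ and $1-\alpha$, on which every edge can be coupled optimally with aggregate variances $O(n)$. Yet every joint distribution that keeps more than an $\alpha^{1-o(1)}$ fraction of this gain, as $\alpha\to0$, has an aggregate that deviates by $\Omega(n)$ with probability $\Omega(1/n)$, the rate in Chebyshev's inequality. The exponent of $\alpha$ is optimal. When all probabilities equal $p$ and the maximum degree is within a constant factor of the average, we find the exact worst-case fraction of a constant gain that survives exponential tails. It is $\varphi(\Phi^{-1}(p))^2/(p(1-p))$, which is $2/\pi$ for fair coins. Above these fractions, every block design and every Gaussian design on our graphs has variance of order $n^2$.

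## 1 INTRODUCTION

A randomized policy promises each individual a probability of receiving an action. Whoever runs the lottery still chooses the dependence between the draws. Positive dependence keeps households or neighbours together, but it also makes counts, group rates and losses less predictable. Anonymous (2026) formalizes this tension as a frontier: among all joint distributions with the promised marginals and a given disagreement on a graph, minimize the worst variance of a bounded linear aggregate.

Variance is a weak guarantee for a lottery that is drawn once. If an aggregate of $n$ decisions has variance $O(n)$, a deviation of order $n$ can still have probability of order $1/n$. For this reason Anonymous (2026) also proves exponential tails for two constructions, bounded blocks and Gaussian rounding. That paper observes that a variance cap does not give these tails for an arbitrary distribution. It also leaves open whether its block partitions reach the frontier on general graphs.

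A single badly behaved distribution does not settle the matter, because the designer may pick a different one. The relevant question is whether *some* distribution near the frontier has good tails. Existing separations compare one family of designs with another, such as local rules with blocks (Hutchcroft et al., 2026; Peretz & Kraizberg, 2026). At bounded degree and fixed radius, both of those families have exponential tails.

This paper determines how much coordination exponential tails can cost, with no restriction on the form of the design. We construct graphs on which low variance is attainable, but on which the required agreement itself forces rare, batch-wide deviations.

There are three contributions. First, we give bounded-degree instances that admit perfect coordination at bounded normalized variance, although any tail bound that improves on Chebyshev's rate leaves an arbitrarily small fraction of the gain (Section 3.2). Second, for a common probability $p$, we bound the surviving fraction by an explicit constant, equal to $2/\pi$ at $p=1/2$ (Section 3.3). In both cases all block designs and all Gaussian designs miss the frontier by a factor of order $n$, the largest possible. Third, we give implementations that match the exponent in the first result and, at bounded ratio of maximum to average degree, the constant in the second (Section 4).

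## 2 Coordination gain and tails of aggregates

We use the model of Anonymous (2026). Let $G=(V,E,w)$ have $n$ vertices and positive edge weights of total $W>0$, and fix $\mathbf p\in(0,1)^n$. An *implementation* $P$ is a distribution of $Z\in\{0,1\}^n$ with $\mathbb EZ=\mathbf p$. Put $v_i=p_i(1-p_i)$, $s_{\mathbf p}^2=\sum_iv_i$ and $T_a=\sum_ia_i(Z_i-p_i)$. The excess disagreement, the stability and the frontier are

$$e_G(P)=\frac1W\sum_{ij\in E}w_{ij}\big\{\mathbb P(Z_i\ne Z_j)-|p_i-p_j|\big\},\qquad \Lambda(P)=\max_{\|a\|_\infty\le1}\frac{\operatorname{Var}(T_a)}{s_{\mathbf p}^2},$$

$$K_{G,\mathbf p}(e)=\min\{\Lambda(P):e_G(P)\le e\}.$$

One always has $1\le\Lambda\le n$. If each row of $\operatorname{Cov}(Z)$ has at most $C$ nonzero entries, then $\Lambda\le C$, because $|\operatorname{Cov}(Z_i,Z_j)|\le(v_i+v_j)/2$.

We measure coordination relative to independent draws, $P_{\rm ind}$. With $\gamma_{ij}=\min\{p_i,p_j\}(1-\max\{p_i,p_j\})$, the excess on edge $ij$ equals $2\{\gamma_{ij}-\operatorname{Cov}(Z_i,Z_j)\}$.

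**Definition 1 (Gain).** The gain of $P$ is

$$\rho_G(P)=1-\frac{e_G(P)}{e_G(P_{\rm ind})}=\frac{\sum_{ij\in E}w_{ij}\operatorname{Cov}(Z_i,Z_j)}{\sum_{ij\in E}w_{ij}\gamma_{ij}}.\tag{1}$$

Independent draws have gain zero, and zero excess means gain one.

**Definition 2 (Heavy implementation).** For $c>0$, $P$ is *$c$-heavy* if some fixed $a\in[-1,1]^n$ satisfies

$$\mathbb P(|T_a|\ge cn)\ge c/n.\tag{2}$$

When $\Lambda(P)\le\kappa$, Chebyshev's inequality bounds this probability by $\kappa/(4c^2n)$. Thus (2) is the worst behaviour that a variance cap permits, up to constants. The vector $a$ may depend on $P$, but not on the draw.

Two families of designs will be singled out. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A *block design* fixes a partition of $V$, draws an independent uniform $U_B$ for each block, and sets $Z_i=\mathbb I\{U_B\le p_i\}$ for $i\in B$. A *Gaussian design* draws $H\sim N(0,Q)$ for a correlation matrix $Q$ and sets $Z_i=\mathbb I\{H_i\le\Phi^{-1}(p_i)\}$. We allow all partitions and all $Q$.

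**Definition 3 (Obstructed gain).** A level $\theta$ is *$c$-obstructed* on $(G,\mathbf p)$ if both of the following hold:

1. every implementation with gain at least $\theta$ is $c$-heavy;
2. every block or Gaussian design with gain at least $\theta$ has $\Lambda\ge cn$.

## 3 What bounded variance cannot deliver

All graphs in this section have unit weights. A small example shows the mechanism, and two further constructions give the sharp bounds.

### 3.1 Points and planes

**Proposition 1 (A constant loss).** *For every $\varepsilon>0$ there are $c,C>0$ and arbitrarily large bipartite graphs of maximum degree at most $C$, with $p_i\in\{1/8,1/2\}$, on which $K_{G,\mathbf p}(0)\le C$ and the level $3/4+\varepsilon$ is $c$-obstructed.*

The individuals are the points of $\mathbb F_2^k$ and a sparse family of affine planes, joined by incidence. Points have probability $1/2$ and planes have probability $1/8$. Let a random affine function select the points, and select a plane when its four points are selected. This has zero excess, and almost all pairs of decisions are independent.

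Conversely, zero excess requires one plane in eight, on average, to be fully selected. A set of density $1/2$ with no large nontrivial Fourier coefficient contains only about one plane in sixteen. Some Fourier coefficient must therefore often be large. Each coefficient is a linear aggregate, and there are only $O(n)$ of them, which gives (2). Appendix B.1 has the details.

### 3.2 Almost the whole gain can be lost

**Theorem 2 (Loss at zero excess).** *For every integer $j\ge1$ and $\alpha=2^{-j-1}$ there are $c,C>0$ and arbitrarily large bipartite graphs of maximum degree at most $C$, with $p_i\in\{\alpha,1-\alpha\}$, on which $K_{G,\mathbf p}(0)\le C$ and the level*

$$\theta=2^{16+5\sqrt j}\,\alpha=\alpha^{1-o(1)}\tag{3}$$

*is $c$-obstructed. Here $c,C$ depend only on $j$, and $o(1)$ refers to $\alpha\to0$.*

On these instances the frontier reports perfect coordination at constant cost. For small $\alpha$, a designer who wants deviations of order $n$ to have probability $o(1/n)$, uniformly over aggregates, can do almost no better than independent coins. Theorem 4 shows that a gain of order $\alpha$ always survives, so the exponent in (3) cannot be improved.

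The individuals are now $j$-dimensional affine subspaces, or *flats*, and adjacent flats intersect. The stable implementation gives one side the minimum of a random affine function on its flat, and the other side the maximum. The lower bound uses high moments of sums over a random flat (Appendix B.2).

### 3.3 The exact loss at a common probability

The loss does not require unequal or extreme probabilities. For $p\in(0,1)$ define

$$I_p=\varphi(\Phi^{-1}(p)),\qquad\lambda(p)=\frac{I_p^2}{p(1-p)},\qquad\text{so that }\lambda(1/2)=2/\pi.\tag{4}$$

**Theorem 3 (Loss at a common probability).** *For every $p\in(0,1)$ and $\varepsilon>0$ there are $c,C>0$ and arbitrarily large graphs, with maximum degree at most $C$ and at least $cn$ edges, such that the following holds for $p_i\equiv p$. Some implementation has $\Lambda\le C$ and gain $\rho^*\ge c$, and the level $(\lambda(p)+\varepsilon)\rho^*$ is $c$-obstructed.*

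The number $\lambda(p)$ is the factor by which thresholding shrinks a small Gaussian correlation. The theorem shows that no other method avoids this loss while keeping good tails. The benchmark $\rho^*$ is attained by actual binary decisions, so the loss is not the gap of a relaxation.

Each individual is a *fan*, a union of independently translated flats with one flat for each possible slope. A random affine function is constant on exactly one of these flats and balanced on the others. This makes a certain normalized sum over the fan essentially binary. For a function with no large Fourier coefficient and no tall spikes, the same sum is nearly Gaussian, and a binary decision can capture only a $\lambda(p)$ fraction of its variance. Fans of many different sizes make spikes ineffective (Appendices B.3 and B.4).

In all three results the bound on $\Lambda$ can be lowered to any fixed number above one. Add a constant multiple of $n$ isolated vertices and draw them independently. Gains are unchanged, and $c$ shrinks by a constant factor.

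## 4 Implementations that match the bounds

**Rounding a zero-excess implementation.** Take its correlation matrix, draw a Gaussian vector with that matrix, and let the sign of each coordinate bias a private coin.

**Theorem 4 (A gain of order $\alpha$ survives).** *On any graph with $\mathbf p\in[\alpha,1-\alpha]^n$, $0<\alpha\le1/2$, and $K_{G,\mathbf p}(0)\le\kappa$, some implementation has gain at least $2\alpha/\pi$ and*

$$\mathbb P(|T_a|\ge u)\le2\exp\{-2\alpha u^2/(\kappa n)\}\qquad(\|a\|_\infty\le1,\ u>0).$$

For small $\alpha$, the interval $[\alpha,2\alpha)$ contains a power of two to which Theorem 2 applies. The worst-case surviving gain for probabilities in $[\alpha,1-\alpha]$ is therefore $\alpha^{1+o(1)}$.

**A matrix-exponential design.** At positive excess, negatively correlated edges could spoil a proportional guarantee. We avoid them by taking $Q=\exp(\beta\mathsf A-\operatorname{Diag}y)$, where $\mathsf A$ is a normalized adjacency matrix and $y$ makes the diagonal equal to one. All entries of this matrix are nonnegative.

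**Theorem 5 (The fraction $\lambda(p)$ survives).** *Let $p_i\equiv p$, let $R$ be the ratio of the maximum to the average weighted degree, and let $\kappa\ge1$ and $\varepsilon>0$. Put $\kappa'=(\pi\kappa/2)^{R/\varepsilon}$. There is a Gaussian design $P_Q$ with $Q\preceq\kappa'I$ such that*

$$\rho_G(P_Q)\ge\lambda(p)\{\rho_G(P)-\varepsilon\}\quad\text{whenever }\Lambda(P)\le\kappa,$$

*and under $P_Q$, $\mathbb P(|T_a|\ge u)\le2\exp\{-2u^2/(\kappa'n)\}$ for $\|a\|_\infty\le1$ and $u>0$.*

On the graphs of Theorem 3, $R$ is bounded and $\rho^*\ge c$. Hence the gain $(\lambda(p)-\varepsilon)\rho^*$ is attainable with linear deviations of probability $e^{-\Omega(n)}$, while the gain $(\lambda(p)+\varepsilon)\rho^*$ forces a linear deviation of probability $\Omega(1/n)$.

## 5 Related work

The frontier, the two design families and the use of the inequality of Chen et al. (2015) for their tails follow Anonymous (2026). Thiyageswaran et al. (2026) optimize and round Gaussian covariances for network experiments. Hutchcroft et al. (2026) convert local rules into blocks, and Peretz & Kraizberg (2026) show that this conversion can lose a factor $\sqrt{\log(1/e)}$ at disagreement $e$ and fixed radius. That is the closest separation we know. Our bounds cover both of their classes, and every other class with uniformly light tails.

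Several ingredients are classical. Affine functions are the standard source of pairwise independence (Chor & Goldreich, 1989). Proposition 1 rests on linearity testing (Blum et al., 1993), its Fourier analysis (Bellare et al., 1996) and its random sparsification (Goldreich & Sudan, 2006). Lemma 8 is a degree-one inequality of the kind known as global hypercontractivity (Khot et al., 2023; Ellis et al., 2022), and we prove the form we need directly. Fans adapt the Boolean address function. The constant $2/\pi$ appears in Gaussian rounding (Nesterov, 1998) and as the largest degree-one weight of a low-influence Boolean function (Khot et al., 2007). The latter fact motivates Theorem 3. Theorem 5 uses the entropy regularization behind matrix multiplicative weights (Arora & Kale, 2016).

## 6 Conclusion

The variance frontier can promise coordination that no well-concentrated lottery delivers, and Gaussian methods recover essentially the best worst-case share of it. The results are asymptotic and their constants are large. They concern guarantees that hold for all bounded aggregates, so they do not exclude good tails for one statistic named in advance. The gain $\rho^*$ in Theorem 3 is a small constant. The exact loss for fair coins when the gain is close to one remains open.

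## GUIDE TO THE APPENDIX

| Main text | Statement | Appendix |
|---|---|---|
| Section 3 | shared lemmas | A |
| Section 3.1 | Proposition 1 | B.1 |
| Section 3.2 | Theorem 2 | B.2 |
| Section 3.3 | Theorem 3 | B.3–B.4 |
| Section 4 | Theorems 4 and 5 | C |

## A TOOLS FOR SECTION 3

For a vector space $X$ over a prime field $\mathbb F_q$, write $N=|X|$. Norms and inner products of functions on $X$ use the uniform probability measure. The Fourier coefficients are $\hat f(\xi)=\mathbb E_xf(x)e^{-2\pi\mathrm i\,\xi\cdot x/q}$, so $\sum_\xi|\hat f(\xi)|^2=\|f\|_2^2$. We write $\operatorname{avg}$ for an average over a finite family.

### A.1 Sparse families

Let $X$ be partitioned into *fibres* of a common size $b$. A distribution on $X^t$, $t\ge2$, is *spread* if each entry is uniform and the fibres containing the entries are pairwise independent.

**Lemma 6 (Sparsification).** *Fix $b$, $t_1,\dots,t_L$ and $\eta\in(0,1/2]$. For all sufficiently large integers $D_1,\dots,D_L$, and then all sufficiently large $N$, the following holds. Given spread distributions $\mu_l$ on $X^{t_l}$, there are families $\mathcal F_l\subseteq\operatorname{supp}\mu_l$ such that:*

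1. *$(1-\eta)D_lN\le|\mathcal F_l|\le D_lN$;*
2. *each point occurs in at most $2D_lt_l$ members of $\mathcal F_l$;*
3. *no tuple meets a fibre twice, and two different tuples, from the same or different families, meet at most one common fibre;*
4. *for every $f:X\to[-1,1]$ and every $\psi:[-1,1]^{t_l}\to\mathbb R$ that is 1-Lipschitz in the maximum norm, the means of $\psi(f(x_1),\dots,f(x_{t_l}))$ over $\mathcal F_l$ and under $\mu_l$ differ by at most $\eta$.*

*Proof.* Draw $D_lN$ independent samples from each $\mu_l$. Let $\Gamma$ be a finite $\eta/8$-net of $[-1,1]$. Fix $f:X\to\Gamma$ and a subset of $\Gamma^{t_l}$. By Hoeffding's inequality, the frequency with which the values of $f$ on a sample fall in this subset differs from its expectation by more than $\eta/8$ with probability at most $2e^{-D_lN\eta^2/32}$. There are $|\Gamma|^N2^{|\Gamma|^{t_l}}$ choices. For large $D_l$, with probability tending to one, all these empirical distributions are therefore within $\eta/8$ of the true ones in total variation.

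Fix an entry of one sample. The number of occurrences of that point in the other samples of the same family has mean at most $D_lt_l$ and variance at most $D_lt_l^2$. It reaches $2D_lt_l$ with probability at most $1/D_l$. Delete every sample with such an entry. The expected fraction deleted is at most $t_l/D_l$.

By pairwise independence, the expected number of samples and pairs of samples violating item 3 is bounded as $N\to\infty$. Delete these too. By Markov's inequality, with probability at least $1/2$ each family loses a fraction at most $\eta/8$.

Items 1–3 now hold, and the total variation errors are at most $\eta/4$. Since $\psi$ has oscillation at most 2, rounding $f$ to $\Gamma$ bounds the error in item 4 by $2(\eta/4)+2(\eta/8)$. □

By rescaling and decreasing $\eta$, item 4 covers any range and Lipschitz constant that are fixed before the $D_l$ are chosen.

### A.2 From Fourier coefficients to aggregates

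**Lemma 7 (A large coefficient obstructs).** *Let $C\ge2$, $N/C\le n\le CN$ and $\mathbf p\in[1/C,1-1/C]^n$. Let $g(x)=\sum_ib_{xi}(Z_i-p_i)$, where the real matrix $(b_{xi})$ has absolute row and column sums at most $C$. Suppose*

$$\mathbb P(\|\hat g\|_\infty\ge1/C)\ge1/C.$$

*Then, for some $c=c(C)>0$, $P$ is $c$-heavy, and $\Lambda(P)\ge cn$ if $P$ is a block or Gaussian design.*

*Proof.* By a union bound, for some fixed $\xi$ the real or imaginary part of $\hat g(\xi)$ has absolute value at least $1/(2C)$ with probability at least $1/(2CN)$. That part, multiplied by $N/C$, is an aggregate $T_a$ with $\|a\|_\infty\le1$. This proves the first claim.

For the second, call $(i,i')$ *correlated* if $|\operatorname{Cov}(Z_i,Z_{i'})|\ge\zeta$. We can choose $\zeta=\zeta(C)>0$ so that, whenever no two of $i_1,\dots,i_4$ are correlated,

$$\Big|\mathbb E\prod_{l=1}^4(Z_{i_l}-p_{i_l})\Big|\le\tfrac12C^{-9}.\tag{5}$$

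For blocks, $\zeta\le C^{-2}$ puts the indices in four different blocks, and the moment vanishes. For Gaussian designs, the covariance of two decisions is continuous in $(Q_{ii'},p_i,p_{i'})$ and vanishes only at $Q_{ii'}=0$. The fourth moment is also continuous and vanishes when the $4\times4$ latent matrix is the identity. Compactness gives (5).

Since

$$\sum_{i,i'}\operatorname{Cov}(Z_i,Z_{i'})^2=\mathbb E\big[(Z-\mathbf p)^\top\operatorname{Cov}(Z)(Z-\mathbf p)\big]\le n\Lambda,$$

there are at most $n\Lambda/\zeta^2$ correlated pairs.

Now $\sum_\xi|\hat g(\xi)|^4$ is the average of $\prod_lg(x_l)$ over $x_1+x_2=x_3+x_4$. Expand it in the decisions. The coefficients have total absolute value at most $C^4$. Any two of the $x_l$ are independent and uniform, so fixing the indices in two given positions leaves total at most $C^4/N^2$. Hence

$$C^{-5}\le\mathbb E\sum_\xi|\hat g(\xi)|^4\le\tfrac12C^{-5}+\frac{6C^4n\Lambda}{\zeta^2N^2},$$

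and $\Lambda\ge cn$. □

### A.3 Moments on a random flat

**Lemma 8 (Moment bound).** *Let $f:X\to\mathbb R$ have mean zero, let $m=q^j$, and let $\phi:\mathbb F_q^j\to X$ be a uniformly random affine map. Put*

$$M=\max\{\sqrt m\|f\|_2,\ \|f\|_\infty,\ m\|\hat f\|_\infty\}.$$

*For every integer $r\ge1$,*

$$\mathbb E\Big(\sum_uf(\phi(u))\Big)^{2r}\le q^{4r^2}\,m\|f\|_2^2\,M^{2r-2}.\tag{6}$$

*Proof.* We use two theorems of Edmonds (1965). A matroid on $\Omega$ has two disjoint bases if $|\Omega\setminus S|\ge2(\operatorname{rk}\Omega-\operatorname{rk}S)$ for all $S\subseteq\Omega$. It is a union of two bases if $|S|\le2\operatorname{rk}S$ for all $S\subseteq\Omega$.

Regard $\phi$ as a uniformly random linear map on $\mathbb F_q^{j+1}$, evaluated at $\tilde u=(u,1)$. Expand the power over tuples $(u_1,\dots,u_{2r})$ and write $x_i=\phi(\tilde u_i)$. Group the tuples by the space of linear relations among the $\tilde u_i$. There are at most $q^{4r^2}$ groups, and a group of rank $s$ has at most $m^s$ tuples. It suffices to show, for a tuple of rank $s$, that

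$$m^s\Big|\mathbb E\prod_if(x_i)\Big|\le m\|f\|_2^2M^{2r-2}.\tag{7}$$

Choose $J\subseteq\{1,\dots,2r\}$ maximizing $|J|-2\operatorname{rk}J$. Let $U$ be the span of its vectors and $b_1=\dim U$. Comparing $J$ with its subsets shows that it contains two disjoint bases of $U$. The points indexed by a basis are independent and uniform, so Cauchy–Schwarz gives

$$\mathbb E\prod_{i\in J}|f(x_i)|\le\|f\|_2^{2b_1}\|f\|_\infty^{|J|-2b_1}.\tag{8}$$

Comparing $J$ with its supersets shows that, modulo $U$, the vectors indexed by $J^c$ are a union of two bases. Let

$$\mathcal C=\Big\{(c_i)_{i\in J^c}:\sum_ic_i\tilde u_i\in U\Big\},\qquad b_2=\dim\mathcal C=|J^c|-(s-b_1).$$

The complements of those two bases in $J^c$ are disjoint sets of size $b_2$. Restriction to either one is a bijection from $\mathcal C$ to $\mathbb F_q^{b_2}$.

Condition on $\phi|_U$ and expand each $f(x_i)$, $i\in J^c$, in characters. A tuple of frequencies $(\xi_i)$ contributes zero unless each of its coordinate vectors lies in $\mathcal C$. The remaining tuples are parametrized bijectively by their entries on either of the two sets of size $b_2$. With $a=|J^c|-2b_2$, Cauchy–Schwarz and Parseval give

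$$\Big|\mathbb E\Big[\prod_{i\notin J}f(x_i)\,\Big|\,\phi|_U\Big]\Big|\le\|f\|_2^{2b_2}\|\hat f\|_\infty^a.\tag{9}$$

Since $s=b_1+b_2+a$, (8) and (9) bound the left side of (7) by

$$(\sqrt m\|f\|_2)^{2(b_1+b_2)}\,\|f\|_\infty^{|J|-2b_1}\,(m\|\hat f\|_\infty)^a.$$

The exponents sum to $2r$, which proves (7) when $b_1+b_2\ge1$. Otherwise $J$ is empty, because no $\tilde u_i$ is zero, and $\mathcal C=0$. All $x_i$ are then independent and the expectation vanishes. □

## B PROOFS FOR SECTION 3

### B.1 Binary flats and Proposition 1

Let $X=\mathbb F_2^k$, with singleton fibres, and let $m=2^j$. The values of a uniformly random linear map $\phi:\mathbb F_2^{j+1}\to X$ on the $2m-1$ nonzero vectors form a spread tuple. Lemma 6, with $L=1$ and $D_1=D$, gives a family $\mathcal F$. Each member lists the $m$ points $\phi(u,1)$ of a flat $A$ and its $m-1$ nonzero directions $\phi(u,0)$.

Let $F:X\to\mathbb F_2$ be a uniformly random affine function, and identify $\mathbb F_2$ with $\{0,1\}$. It is identically one on $A$ with probability $1/(2m)$, and identically zero with the same probability. The restrictions $F|_A$ and $F|_{A'}$ are independent unless the flats share a point or a nonzero direction. Indeed, the spans of $A\times\{1\}$ and $A'\times\{1\}$ otherwise meet only in zero. By item 2, each flat is thus independent of all but boundedly many others, taken one at a time.

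*Proof of Proposition 1.* Take $j=2$. Join each $A\in\mathcal F$, with probability $1/8$, to its four points, each with probability $1/2$. The decisions $Z_x=F(x)$ and $Z_A=\min_AF$ have zero excess. Also $F(x)$ is independent of $F(x')$ for $x'\ne x$, and of $F|_A$ for $x\notin A$. The degrees and $\Lambda$ are therefore bounded.

For an arbitrary implementation, put $g(x)=Z_x-1/2$ and $\Pi=\operatorname{avg}_A\prod_{x\in A}Z_x$. Then

$$e_G=2\,\mathbb E\operatorname{avg}_A\tfrac14\sum_{x\in A}Z_A(1-Z_x)\ge\tfrac12\big(\tfrac18-\mathbb E\Pi\big).$$

Independent draws have excess $1/8$, so $\rho_G\le1/2+4\mathbb E\Pi$.

For a uniformly random affine map the product has mean $\sum_\xi\hat Z(\xi)^4$, where $Z$ is restricted to $X$. This is at most $(1/2+\delta)^4+\delta^2$ when $\|\hat g\|_\infty\le\delta$. With $\delta$ and the error in item 4 small enough,

$$\rho_G\le3/4+\varepsilon/2+4\,\mathbb P(\|\hat g\|_\infty>\delta).$$

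Lemma 7 completes the proof. □

### B.2 Proof of Theorem 2

**Parameters and graph.** Here $\alpha=1/(2m)$. Set

$$r=\lceil\sqrt j\rceil,\qquad B=3\alpha^{-1/(2r)}2^{2r},\qquad\tau=4B.$$

Write $\bar f(A)$ for the average of $f$ on $A$. Take $\mathcal F$ from Appendix B.1, with $D\ge8/\alpha$. Choose the accuracy in item 4 so that, for all $\|f\|_\infty\le2\tau$, the mean of $\bar f(A)^{2r}$ over $\mathcal F$ is within $m^{-2r}$ of its mean for a random affine map.

Let $d(x)$ count the flats through $x$, and let $\bar d=m|\mathcal F|/N$. Items 1 and 2 give $\bar d\ge Dm/2$ and $d(x)\le8\bar d$.

For each flat create a vertex $A^-$ with probability $\alpha$ and a vertex $A^+$ with probability $1-\alpha$. Join $A^-$ to $A'^+$ when $A\ne A'$ intersect. Degrees are bounded. By item 3 and convexity,

$$|E|=\sum_xd(x)(d(x)-1)\ge N\bar d^2/2.$$

The decisions $Z_{A^-}=\min_AF$ and $Z_{A^+}=\max_AF$ have the required marginals. They satisfy $Z_{A^-}\le Z_{A'^+}$ on every edge, so their excess is zero. By Appendix B.1 their $\Lambda$ is bounded.

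**The gain of an arbitrary implementation.** Put $Y_A=Z_{A^-}-\alpha$ and $Y'_A=1-Z_{A^+}-\alpha$. Define

$$g(x)=\frac1{\alpha\bar d}\sum_{A\ni x}Y_A,\qquad h=\min\{g,\tau\},\qquad\mathcal H=\langle g,h\rangle,$$

and define $g',h',\mathcal H'$ from $Y'$ in the same way. Both $g$ and $g'$ take values in $[-8,8/\alpha]$, so $0\le\mathcal H,\mathcal H'\le8\tau/\alpha$.

Pointwise, $-gg'\le gh+g'h'$. By symmetry it suffices to check this when $g>0>g'$. If $g\le\tau$, use $g|g'|\le g^2+g'^2$. If $g>\tau$, use $|g'|\le8\le\tau$.

Every edge has $\gamma_{ij}=\alpha^2$. Counting edges by their common point and using $\mathbb EY_AY'_A\le\alpha$, we obtain

$$\rho_G=\frac{N\bar d^2}{|E|}\,\mathbb E[-\langle g,g'\rangle]+\frac{m\sum_A\mathbb EY_AY'_A}{\alpha^2|E|}\le2\,\mathbb E[\mathcal H+\mathcal H']+\frac8D.\tag{10}$$

**A bound for each outcome.** We claim that

$$\|\hat g\|_\infty\le1/m\quad\Longrightarrow\quad\mathcal H\le40B^2\alpha.\tag{11}$$

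Let $f=h-\mathbb E_xh$. From $h^2\le gh$ and $0\le g-h\le gh/\tau$ we get

$$\|f\|_2^2\le\mathcal H,\qquad\|f\|_\infty\le2\tau,\qquad\|\hat f\|_\infty\le\frac1m+\frac{\mathcal H}\tau.$$

Lemma 8 and the choice of $\mathcal F$ imply

$$\big(\operatorname{avg}_A\bar f(A)^{2r}\big)^{1/(2r)}\le2^{2r}\Big(\sqrt{\mathcal H/m}+\frac{2\tau+2}m+\frac{\mathcal H}\tau\Big).$$

Next, $\operatorname{avg}_AY_A=\alpha\hat g(0)\le\alpha$ and $|Y_A|\le\min\{1,Y_A+2\alpha\}$. Thus the $L^{2r/(2r-1)}$ norm of $Y$ on $\mathcal F$ is at most $3\alpha^{1-1/(2r)}$. By Hölder's inequality,

$$\mathcal H=\frac1\alpha\operatorname{avg}_AY_A\bar f(A)+\hat g(0)\,\mathbb E_xh\le B\Big(\sqrt{\mathcal H/m}+\frac{2\tau+2}m+\frac{\mathcal H}\tau\Big)+\frac\tau m.$$

Use $B\sqrt{\mathcal H/m}\le\mathcal H/4+B^2/m$, $\tau=4B$ and $B\ge12$. This gives $\mathcal H\le\mathcal H/2+10B^2/m$, which is (11). The same argument applies to $g'$.

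**Conclusion.** Let $\mathcal E$ be the event that $\|\hat g\|_\infty$ or $\|\hat g'\|_\infty$ exceeds $1/m$. By (10) and (11),

$$\rho_G\le161B^2\alpha+(32\tau/\alpha)\,\mathbb P(\mathcal E).$$

Since $B^2=9\cdot2^{(j+1)/r+4r}\le288\cdot2^{5\sqrt j}$, the level $\theta$ in (3) is at least $162B^2\alpha$. A gain of at least $\theta$ therefore forces $\mathbb P(\mathcal E)\ge\alpha^2/(32\tau)$. Apply Lemma 7 to $g$ or to $g'$. All its constants depend only on $j$. □

### B.3 Sums over fans

Let $q$ be prime and $X=\mathbb F_q^k\times\mathbb F_q$, with fibres $\{x\}\times\mathbb F_q$. A random *fan of order* $m=q^j$ is defined from a uniform matrix $\mathsf B\in\mathbb F_q^{k\times j}$ and independent uniform points $y_\gamma\in X$, one for each $\gamma\in\mathbb F_q^j$. It is the tuple of $m^2$ points

$$y_\gamma+(\mathsf Bu,-\gamma\cdot u),\qquad\gamma,u\in\mathbb F_q^j.$$

The points with a given $\gamma$ form a *blade*. This distribution is spread. For a fan $A$, set $S_f(A)=m^{-1}\sum_{x\in A}f(x)$, counting multiplicity.

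**Lemma 9 (Gaussian approximation).** *For every prime $q$ and $\eta>0$ there is $\zeta\in(0,1)$ with the following property. Suppose $m\ge\zeta^{-2}$ and $f$ has mean zero, with*

$$\|f\|_2\le1,\qquad\|f\|_\infty\le\zeta m,\qquad\sqrt m\|\hat f\|_\infty\le\zeta.$$

*Then, for $\mathcal N$ standard normal and every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$,*

$$|\mathbb E\psi(S_f)-\mathbb E\psi(\|f\|_2\mathcal N)|\le\eta.$$

*Proof.* Write $S_f=\sum_\gamma R_\gamma$, where $R_\gamma$ is the contribution of blade $\gamma$. Given $\mathsf B$, these terms are independent and centred. A blade with a uniformly chosen $\gamma$ is the image of a uniformly random affine map. Lemma 8, with $r=2$ and $M\le\zeta m$, gives

$$\sum_\gamma\mathbb ER_\gamma^4\le q^{16}\zeta^2.$$

By Parseval, $\mathbb E[R_\gamma^2\mid\mathsf B]$ is the sum of $|\hat f(\xi,t)|^2$ over $\mathsf B^\top\xi=t\gamma$. The conditional variance of $S_f$ is therefore

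$$\sigma_{\mathsf B}^2=\sum_{\xi,\,t\ne0}|\hat f(\xi,t)|^2+m\sum_{\xi\ne0}\mathbb I\{\mathsf B^\top\xi=0\}\,|\hat f(\xi,0)|^2.$$

Each indicator has mean $1/m$, and two are independent unless their frequencies are proportional. Thus

$$\mathbb E\sigma_{\mathsf B}^2=\|f\|_2^2,\qquad\operatorname{Var}(\sigma_{\mathsf B}^2)\le mq\|\hat f\|_\infty^2\le q\zeta^2.$$

It follows that $\mathbb E|\sigma_{\mathsf B}-\|f\|_2|\le(q\zeta^2)^{1/4}$. Cauchy–Schwarz also gives $\sum_\gamma\mathbb E|R_\gamma|^3\le q^8\zeta$.

Convolve $\psi$ with a Gaussian of standard deviation $\eta/4$. This changes it by at most $\eta/4$ and makes its third derivative $O(\eta^{-2})$. Given $\mathsf B$, replace the $R_\gamma$ one at a time by Gaussians of equal variance. Taylor's formula bounds the total error in the lemma by

$$\eta/2+O(\eta^{-2}q^8\zeta)+(q\zeta^2)^{1/4},$$

which is at most $\eta$ for small $\zeta$. □

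### B.4 Proof of Theorem 3

**Parameters and graph.** Put $v=p(1-p)$ and $t_p=\Phi^{-1}(1-p)$. Let $\eta>0$ be small in terms of $p$ and $\varepsilon$. Then choose, in order:

- a prime $q\ge1/\eta$, and $\zeta$ from Lemma 9;
- an integer $L\ge4/(\zeta\eta)$;
- consecutive powers $m_1<\dots<m_L$ of $q$, with $m_1\ge25\zeta^{-4}$;
- $\delta=\eta I_p/(Lm_L)$.

Apply Lemma 6 to fans of orders $m_1,\dots,m_L$, with accuracy $\eta I_p/(2m_L^2)$ and $D_l=D/m_l$. Here $D\ge1/\eta$ is a large multiple of $m_L$.

The vertices are the fans in $\bigcup_l\mathcal F_l$, and two are adjacent when they share a point. Write $m_A$ for the order of $A$. Each fan shares a fibre with boundedly many others, so degrees are bounded. Also $n=\Theta(N)$ and $n\le DLN$.

**The stable implementation.** Choose $h:\mathbb F_q\to[0,1]$ with mean $p$ and at most one value outside $\{0,1\}$. Its variance $v_h$ is at least $v-1/(4q)\ge v-\eta$. Let

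$$F(x,s)=\omega\cdot x+s+\omega_0,$$

where $(\omega,\omega_0)$ is uniform.

On blade $\gamma$, $F$ equals $F(y_\gamma)+(\mathsf B^\top\omega-\gamma)\cdot u$. It is constant on the blade $\gamma^*=\mathsf B^\top\omega$ and equidistributed on every other blade. Hence

$$p+S_{h\circ F-p}(A)=h(F(y_{\gamma^*}))\in[0,1].$$

Given $F$, draw the $Z_A$ independently with these probabilities. Each value of $F$ is uniform, so $\mathbb EZ_A=p$.

Values of $F$ in two different fibres are independent. Thus fans with no common fibre are uncorrelated, and $\Lambda$ is bounded. Adjacent fans have exactly one common fibre, so their covariance is $v_h/(m_Am_{A'})$. The gain $\rho^*$ is therefore bounded below by a positive constant.

Since $\sum_x\sum_{A\ni x}1/m_A=\sum_lm_l|\mathcal F_l|\ge(1-\eta)DLN$, Cauchy–Schwarz gives

$$2v|E|\rho^*=v_h\Big\{\sum_x\Big(\sum_{A\ni x}\frac1{m_A}\Big)^2-n\Big\}\ge(v-\eta)(1-3\eta)ND^2L^2.\tag{12}$$

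As $\rho^*\le1$, this also shows $|E|=\Omega(n)$.

**A bound for each outcome.** For any decision vector, put $Y_A=Z_A-p$ and

$$g_l(x)=\frac1{DL}\sum_{A\in\mathcal F_l,\ A\ni x}Y_A,\qquad g=\sum_lg_l.$$

Item 2 gives $\|g\|_\infty\le2m_L$. Item 3 gives

$$2\sum_{AA'\in E}Y_AY_{A'}\le ND^2L^2\|g\|_2^2.\tag{13}$$

We claim that

$$\max_l\|\hat g_l\|_\infty\le\delta\quad\Longrightarrow\quad\|g\|_2\le I_p+(5+|t_p|)\eta.\tag{14}$$

We may assume $\|g\|_2\ge I_p$. Put $f=g/\|g\|_2$, so that $\|\hat f\|_\infty\le\eta/m_L$ and $\|f\|_\infty\le2m_L/I_p$. Then

$$\|g\|_2=\langle g,f\rangle=\frac1L\sum_l\frac{m_l|\mathcal F_l|}{DN}\operatorname{avg}_{A\in\mathcal F_l}Y_AS_f(A),\tag{15}$$

where each ratio lies in $[1/2,1]$. The bound on $\hat g_l(0)$ also gives $|\operatorname{avg}_{\mathcal F_l}Y_A|\le2L\delta\le\eta$.

At scale $l$ we remove the tall values of $f$. Let

$$f_l=f\,\mathbb I\{|f|\le\zeta m_l/2\},\qquad\epsilon_l=m_l\|f-f_l\|_1,\qquad f_l^0=f_l-\mathbb E_xf_l.$$

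The orders grow geometrically, so those smaller than $2|f(x)|/\zeta$ sum to at most $4|f(x)|/\zeta$. Since $\|f\|_2=1$,

$$\sum_l\epsilon_l\le4/\zeta\le\eta L.\tag{16}$$

The function $f_l^0$ has $\sigma_l:=\|f_l^0\|_2\le1$ and $\|f_l^0\|_\infty\le\zeta m_l$. Moreover,

$$\sqrt{m_l}\,\|\widehat{f_l^0}\|_\infty\le\frac{\eta+\epsilon_l}{\sqrt{m_l}}\le\frac5{\zeta\sqrt{m_l}}\le\zeta.$$

Lemma 9 thus applies to $f_l^0$. For a random fan of order $m_l$,

$$\mathbb E|S_f-S_{f_l^0}|\le m_l\|f-f_l^0\|_1\le2\epsilon_l+\eta.$$

Consider the 1-Lipschitz function

$$\psi(s)=\max\{(1-p)(s-\sigma_lt_p),\ -p(s-\sigma_lt_p)\}.$$

It satisfies $\mathbb E\psi(\sigma_l\mathcal N)=\sigma_l\mathbb E[(\mathbb I\{\mathcal N>t_p\}-p)(\mathcal N-t_p)]=\sigma_lI_p$. Lemma 9, the preceding $L^1$ bound and item 4 now give

$$\operatorname{avg}_{\mathcal F_l}\psi(S_f)\le I_p+2\epsilon_l+3\eta.$$

Since $Y_A\in\{-p,1-p\}$, we have $Y_AS_f\le\psi(S_f)+\sigma_lt_pY_A$. Therefore

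$$\operatorname{avg}_{\mathcal F_l}Y_AS_f\le I_p+2\epsilon_l+(3+|t_p|)\eta.$$

Substituting in (15) and using (16) proves (14).

**Conclusion.** Suppose an implementation has gain at least $(\lambda(p)+\varepsilon)\rho^*$. Let $\mathcal E$ be the event $\max_l\|\hat g_l\|_\infty>\delta$. By (12)–(14),

$$(\lambda(p)+\varepsilon)(v-\eta)(1-3\eta)\le\{I_p+(5+|t_p|)\eta\}^2+4m_L^2\,\mathbb P(\mathcal E).$$

Because $\lambda(p)v=I_p^2$, a small enough initial choice of $\eta$ gives $\mathbb P(\mathcal E)\ge\varepsilon v/(8m_L^2)$. Lemma 7 then applies to one of the $L$ functions $g_l$. □

## C PROOFS FOR SECTION 4

### C.1 Two facts about Gaussian rounding

Nesterov (1998) shows that, for $\Sigma\succeq0$, the maximum of $\operatorname{tr}(\Sigma Q)$ over correlation matrices $Q$ is at most $(\pi/2)\max_{a\in\{-1,1\}^n}a^\top\Sigma a$. By semidefinite duality, the correlation matrix $\mathsf C$ of an implementation with $\Lambda\le\kappa$ therefore satisfies

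$$\mathsf C\preceq\operatorname{Diag}(d),\qquad\sum_iv_id_i\le\tfrac\pi2\kappa s_{\mathbf p}^2,\tag{17}$$

for some numbers $d_i\ge1$.

Let $H\sim N(0,Q)$, with $Q$ a correlation matrix and $Q\preceq\operatorname{Diag}(d)$. Chen et al. (2015, Theorem 1(i)) prove that

$$\mathbb E\prod_if_i(H_i)\le\prod_i\big(\mathbb Ef_i(H_i)^{d_i}\big)^{1/d_i}$$

for nonnegative measurable $f_i$. Suppose the decisions are independent given $H$, and the conditional law of $Z_i$ depends only on $H_i$. Take $f_i(h)=\mathbb E[e^{ta_i(Z_i-p_i)}\mid H_i=h]$. Jensen's inequality and Hoeffding's lemma give $\log\mathbb Ee^{tT_a}\le t^2\sum_id_i/8$ for $\|a\|_\infty\le1$. Hence

$$\mathbb P(|T_a|\ge u)\le2\exp\Big\{-2u^2\Big/\sum_id_i\Big\}.\tag{18}$$

### C.2 Proof of Theorem 4

Let $\mathsf C$ be the correlation matrix of a zero-excess implementation with $\Lambda\le\kappa$. Draw $H\sim N(0,\mathsf C)$. Given $H$, draw the $Z_i$ independently with probabilities $p_i+\mu_i\operatorname{sgn}H_i$, where $\mu_i=\min\{p_i,1-p_i\}$. The marginals are $\mathbf p$.

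On an edge, $\mathsf C_{ij}=\gamma_{ij}/\sqrt{v_iv_j}\ge0$. Since $\mu_i/\sqrt{v_i}\ge\sqrt\alpha$,

$$\operatorname{Cov}(Z_i,Z_j)=\mu_i\mu_j\tfrac2\pi\arcsin\mathsf C_{ij}\ge\tfrac{2\alpha}\pi\gamma_{ij}.$$

Finally, $v_i\ge\alpha/2$ and $s_{\mathbf p}^2\le n/4$, so (17) gives $\sum_id_i\le\kappa n/\alpha$. Apply (18). □

### C.3 Proof of Theorem 5

Let $\mathsf A$ be the weighted adjacency matrix multiplied by $n/(2W)$. Its operator norm is at most $R$. An implementation with correlation matrix $\mathsf C$ has gain $\operatorname{tr}(\mathsf{AC})/n$.

Put $\beta=\varepsilon^{-1}\log(\pi\kappa/2)$, and choose $y\in\mathbb R^n$ to minimize

$$\operatorname{tr}\exp(\beta\mathsf A-\operatorname{Diag}y)+\sum_iy_i.$$

For symmetric $\mathsf M$, Jensen's inequality gives $(e^{\mathsf M})_{ii}\ge e^{\mathsf M_{ii}}$. The objective is thus at least $\sum_i(e^{-y_i}+y_i)$, and a minimizer exists. Stationarity says that $Q=\exp(\beta\mathsf A-\operatorname{Diag}y)$ has unit diagonal.

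From $1=Q_{ii}\ge e^{-y_i}$ we get $y_i\ge0$. Hence $Q\preceq e^{\beta R}I=\kappa'I$, and (18) gives the tail bound. The exponent has nonnegative off-diagonal entries, so all entries of $Q$ are nonnegative.

Let $P$ have $\Lambda(P)\le\kappa$ and correlation matrix $\mathsf C$. By (17), operator monotonicity of the logarithm and concavity,

$$\operatorname{tr}(\mathsf C\log\mathsf C)\le\sum_i\log d_i\le n\log(\pi\kappa/2)=\beta\varepsilon n.$$

For singular $\mathsf C$, add $sI$ inside both logarithms and let $s\downarrow0$.

As $\operatorname{tr}\mathsf C=\operatorname{tr}Q=n$, Klein's inequality gives $\operatorname{tr}(\mathsf C\log Q)\le\operatorname{tr}(\mathsf C\log\mathsf C)$. Also $\operatorname{tr}(Q\log Q)\ge0$, because $x\log x\ge x-1$. Both matrices have unit diagonal, so

$$\beta\operatorname{tr}\{\mathsf A(\mathsf C-Q)\}=\operatorname{tr}\{(\mathsf C-Q)\log Q\}\le\beta\varepsilon n.$$

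Thus $\operatorname{tr}(\mathsf AQ)/n\ge\rho_G(P)-\varepsilon$.

Let $b_k$ be the orthonormal Hermite coefficients of $\mathbb I\{x\le\Phi^{-1}(p)\}$, so that $b_1^2=I_p^2$. Under $P_Q$,

$$\operatorname{Cov}(Z_i,Z_j)=\sum_{k\ge1}b_k^2Q_{ij}^k\ge I_p^2Q_{ij},$$

since $Q_{ij}\ge0$. Averaging over edges and dividing by $p(1-p)$ gives $\rho_G(P_Q)\ge\lambda(p)\{\rho_G(P)-\varepsilon\}$. □
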